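# ON THE WEAKEST CONSTRAINT QUALIFICATIONS FOR VALUE FUNCTION ESTIMATES IN INTERVAL-VALUED BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Gadhi and Ohda derive optimality conditions for interval-valued bilevel problems from a multiplier estimate for the lower-level value functions, invoked under a Guignard constraint qualification. We show by a polynomial example that both can fail under their hypotheses, and we determine what is needed instead. For a closed, locally bounded feasible map, we introduce a cone which bounds the limiting subdifferential of the value function for every $C^1$ objective. It can be strictly smaller than the limiting normal cone to the graph. The bound is an equality for a Baire generic objective with prescribed minimizer and gradient. For $C^1$ constraints with the Aubin property and objectives with a unique minimizer, we find the weakest constraint qualification for each of three versions of the estimate. The three qualifications are distinct, and all are stronger than Guignard's. In the same setting, we characterize the constraint systems for which the bilevel conditions hold for all $C^1$ data.

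**Mathematics Subject Classification.** 49J52, 90C31, 90C46.

**Keywords.** Bilevel optimization, Constraint qualification, Optimal value function, Upper convexificators, Baire category.

## 1. Introduction

In the value function approach to bilevel optimization, the follower's optimality is expressed through the optimal value of the lower-level problem. To obtain conditions in terms of the data, one must then estimate the subgradients of the value function by Lagrange multipliers. Gauvin and Dubeau [6] proved such an estimate under the Mangasarian–Fromovitz qualification. Its modern form uses the limiting normal cone to the graph of the feasible map [12, 14]. Multipliers then follow from any condition that expresses this cone by constraint gradients, such as metric subregularity or asymptotic regularity [11]. Refinements use enhanced multipliers [8] or directional normal cones [1, 10]; see also [2]. These conditions are sufficient. For problems without parameters a converse is known: Gould and Tolle [7] showed that Guignard's qualification is necessary and sufficient for multipliers to exist for every smooth objective.

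We consider the interval-valued bilevel problem of Dempe, Gadhi and Ohda [5],
$$
(\mathrm{IVP}):\quad \min_{x,y}\ [F_L(x,y),F_U(x,y)]\quad\text{s.t.}\quad G_j(x,y)\le 0\ \ (j\in J),\quad y\in\psi_L(x)\cap\psi_U(x).
$$
Here $\psi_L(x)$ and $\psi_U(x)$ are the sets of minimizers of the endpoints $f_L(x,\cdot)\le f_U(x,\cdot)$ of the follower's objective over
$$
\Xi(x):=\{y\in\mathbb R^{n_2}: g_i(x,y)\le 0,\ i\in I\},\qquad x\in\mathbb R^{n_1},
$$
and $I$, $J$ are finite. The corresponding optimal values are $V_L(x)$ and $V_U(x)$. A point of the feasible set $\Omega$ of (IVP) is a local LU-optimal solution if it locally minimizes both $F_L$ and $F_U$ on $\Omega$.

The main result of [5], Theorem 17, uses the multiplier estimate under a Guignard qualification at nearby points, with reference to [4]. This suggests that the Gould–Tolle condition might also govern the value function. Example 11 below shows that it does not, and that [5, Thm. 17] is false as stated.

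In this paper, we determine how far the constraint qualification can be weakened. Our tool is an *exchange cone* $E$. It consists of the limiting normals to $S:=gr\,\Xi$ that pass a test involving two feasible points at a time.

- For closed, locally bounded $\Xi$ and $C^1$ objectives, $E$ can replace the limiting normal cone in the value function estimate. The new estimate is an equality for a generic objective with given minimizer and gradient (Theorem 6). Hence no estimate depending only on the constraints, the minimizer and that gradient can be smaller.
- For $C^1$ constraints with the Aubin property and unique minimizers, we find the weakest qualification for three versions of the estimate. They concern upper convexificators, the Clarke subdifferential, and Lipschitz objectives (Theorem 8). The second cannot be decided from the tangent cone, the limiting normal cone and the constraint gradients (Example 10).
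- In the same setting, with $C^1$ data and Clarke subdifferentials as convexificators, the conclusion of [5, Thm. 17] is valid exactly when $E$ lies in the span of the active lower-level constraint gradients (Theorem 13).

We know of no earlier converse of Gould–Tolle type for the Gauvin–Dubeau estimate.

Section 2 collects the tools. Section 3 treats the value function, Section 4 returns to (IVP), and Section 5 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $z=(x,y)$ and $\|z\|:=|x|+|y|$. For a set $D$, the symbols $pos\,D$, $D^-$ and $\sigma_D$ denote the convex cone generated by $D$ (containing $0$), the negative polar cone and the support function. The contingent cone is $T_D(z)$, and the regular normal cone is $\widehat N_D(z):=T_D(z)^-$. The limiting normal cone $N_D(z)$ consists of the limits of regular normals at points of $D$ tending to $z$.

The regular and Clarke subdifferentials of a function $V$ are $\widehat\partial V$ and $\partial^cV$. The limiting subdifferential $\partial V(\bar x)$ is the closed set of all limits of sequences $\alpha_k$ such that
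$$
x_k\to\bar x,\qquad V(x_k)\to V(\bar x),\qquad \alpha_k\in\widehat\partial V(x_k). \tag{1}
$$
A closed set $C$ is an upper convexificator of $V$ at $\bar x$ if the lower Dini derivative satisfies $V^-(\bar x;u)\le\sigma_C(u)$ for all $u$ [9].

**Lemma 1.** [14, Thms. 6.11, 9.13 and 9.61]

(a) *One has $q\in\widehat N_D(\bar y)$ if and only if some $C^1$ function with gradient $-q$ at $\bar y$ has $\bar y$ as its unique minimizer on $D$.*

(b) *Let $V$ be finite at $\bar x$ and lower semicontinuous near $\bar x$. Then $V$ is Lipschitz near $\bar x$ if and only if $(\alpha_k)$ is bounded whenever (1) holds. In that case $\partial^cV(\bar x)=conv\,\partial V(\bar x)$.*

Fix $\bar z=(\bar x,\bar y)\in S$. The first assumption below is in force throughout. The other two are used only where stated.

**Assumption 1.** The set $S$ is closed, and $S_B:=S\cap(B\times\mathbb R^{n_2})$ is compact for some closed ball $B$ centered at $\bar x$.

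**Assumption 2.** The functions $g_i$ are $C^1$.

**Assumption 3.** The map $\Xi$ has the Aubin property at $\bar z$. That is, for some $\ell$, $dist(y,\Xi(x'))\le\ell|x-x'|$ for all $x,x'$ near $\bar x$ and all $y\in\Xi(x)$ near $\bar y$.

Under Assumption 2 we put
$$
K(z):=pos\,\{\nabla g_i(z):g_i(z)=0\}\subseteq\widehat N_S(z).
$$
The Guignard qualification (GCQ) at $z$ says that this inclusion is an equality.

For a continuous objective $f$, let $V_f(x):=\inf_{y\in\Xi(x)}f(x,y)$, and let $\psi_f(x)$ be the set of minimizers. On $B$, the function $V_f$ is lower semicontinuous and its finite values are attained. They change by at most $\max_{S_B}|f-f'|$ when $f$ is replaced by $f'$. Compactness also gives the following property.

(P) *If $x_k\to x$ in $B$, $y_k\in\Xi(x_k)$ and $\limsup f(x_k,y_k)\le V_f(x)$, then $(y_k)$ is bounded and its cluster points lie in $\psi_f(x)$.*

**Lemma 2.** *Let Assumption 3 hold, and let $f$ be locally Lipschitz with $\psi_f(\bar x)=\{\bar y\}$. Then the points of $\psi_f(x)$ tend to $\bar y$ as $x\to\bar x$, the function $V_f$ is Lipschitz near $\bar x$, and*
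$$
\partial V_f(\bar x)\times\{0\}\subseteq\partial^cf(\bar z)+N_S(\bar z).
$$

*Proof.* Assumption 3 gives $\limsup_{x\to\bar x}V_f(x)\le V_f(\bar x)$, so (P) yields the first claim. Thus a minimizer at $x$ lies within $\ell|x-x'|$ of $\Xi(x')$ when $x,x'$ are near $\bar x$, which yields the second. The inclusion is the standard estimate [14, Thm. 10.13 and Cor. 10.9]. □

For $f\in C^1$ and $C\subseteq\mathbb R^{n_1+n_2}$, we set
$$
M_f(z,C):=\{\alpha\in\mathbb R^{n_1}:(\alpha,0)\in\nabla f(z)+C\}.
$$
Thus $M_f(z,K(z))$ is the multiplier set used in [5, 6].

## 3. Upper estimates for the optimal value function

**Definition 3.** Consider a sequence with
$$
z_k=(x_k,y_k)\in S,\qquad (p_k,q_k)\in\widehat N_S(z_k),\qquad z_k\to\bar z,\qquad q_k\to q.
$$
It is *$q$-admissible at $\bar z$* if one of the following holds.

- $z_k=\bar z$ for all $k$.
- $x_k\ne\bar x$ for all $k$, and for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $k$,
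$$
\langle q,\,y+y'-\bar y-y_k\rangle\le\varepsilon\,\mu_k(y,y') \tag{2}
$$
whenever $y\in\Xi(\bar x)$ and $y'\in\Xi(x_k)$ lie within distance $\delta$ of $\bar y$. Here
$$
\mu_k(y,y'):=\min\big\{|y-\bar y|+|y'-y_k|,\ \ |y-y_k|+|y'-\bar y|+2|x_k-\bar x|\big\}.
$$

The *exchange cone* $E(\bar z)$ is the set of all $(p,q)$ such that $p_k\to p$ along some $q$-admissible sequence.

**Remark 4.** Clearly $\widehat N_S(\bar z)\subseteq E(\bar z)\subseteq N_S(\bar z)$. The number $\mu_k$ is the cost of the cheaper of the two matchings of $\{(\bar x,y),(x_k,y')\}$ with $\{\bar z,z_k\}$. Inequality (2) will come from adding two optimality inequalities and exchanging their terms, a device familiar from cyclic monotonicity [13].

We give $C^1(\mathbb R^{n_1+n_2})$ the topology of locally uniform convergence of functions and gradients. For $c=(c_x,-q)$, the set
$$
\mathcal F_c:=\{f\in C^1:\ \nabla f(\bar z)=c,\ \bar y\in\psi_f(\bar x)\}
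$$
is closed, hence completely metrizable. We will use Baire's theorem to produce large subdifferentials, as Borwein and Wang [3] did for Lipschitz functions.

Let $f\in\mathcal F_c$ and $\varepsilon>0$. For all small $\delta>0$,
$$
|f(z)-f(z')-\langle c,z-z'\rangle|\le\varepsilon\|z-z'\|\qquad\text{if }\|z-\bar z\|,\ \|z'-\bar z\|\le2\delta. \tag{3}
$$
Put $\Delta_k(y,y'):=f(\bar x,y)+f(x_k,y')-f(\bar z)-f(z_k)$, and apply (3) along each of the two matchings. The terms containing $c_x$ cancel. Hence, for large $k$ and for $y,y'$ within $\delta$ of $\bar y$,
$$
\big|\Delta_k(y,y')+\langle q,\,y+y'-\bar y-y_k\rangle\big|\le\varepsilon\,\mu_k(y,y'). \tag{4}
$$

Let $W\subseteq\mathbb R^{n_1}$, and let $\eta>0$ be smaller than the radius of $B$. We denote by $O(W,\eta)$ the set of $f\in\mathcal F_c$ for which there are $\alpha\in W$, $\hat x$ and $r>0$ with
$$
\begin{gathered}
|\hat x-\bar x|+(1+|\alpha|)r<\eta,\qquad V_f(\hat x)<V_f(\bar x)+\eta,\\
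\inf_{|x-\hat x|=r}\{V_f(x)-\langle\alpha,x-\hat x\rangle\}>V_f(\hat x).
\end{gathered}\tag{5}
$$
These inequalities survive changes of $f$ that are uniformly small on $S_B$. In particular, $O(W,\eta)$ is open in $\mathcal F_c$.

**Lemma 5.** *Suppose that some $q$-admissible sequence satisfies $\alpha_k:=c_x+p_k\in W$ for all large $k$. Then $O(W,\eta)$ is dense in $\mathcal F_c$.*

*Proof.* Let $f\in\mathcal F_c$ and $\varepsilon>0$. We may assume $\bar z=0$ and $f(0)=0$, so that $f\ge0$ on $S_0:=\{0\}\times\Xi(0)$. Put $\theta:=4\varepsilon$. Choose $\delta$ for which (3) holds, as well as (2) if $x_k\neq0$. We proceed in three steps.

*Step 1: a Lipschitz perturbation.* For large $k$, we construct a function $\chi$, $\theta$-Lipschitz for $\|\cdot\|$, such that $\chi$ and $\varphi(z):=\min\{\theta\|z\|,\chi(z)\}$ have the following properties.

(i) $f+\chi>0$ on $S_0$. In particular, $\chi(0)>0$.

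(ii) $\varphi(z)=a_k+\theta\|z-z_k\|$ near $z_k$, where $|a_k|\le2\varepsilon\|z_k\|$.

(iii) $\psi_{f+\varphi}(x_k)=\{y_k\}$.

If $z_k=0$, take $\chi(z)=1+\theta\|z\|$. Otherwise, put
$$
a_k:=\min\{f(z')+2\varepsilon\|z'\|:\ z'=(x_k,y')\in S,\ |y'|\le\delta\}-f(z_k)
$$
and $\chi(z):=a_k+\theta\|z-z_k\|$. Taking $z'=z_k$ gives $a_k\le2\varepsilon\|z_k\|$.

By (2) and (4), $\Delta_k\ge-2\varepsilon\mu_k$. The second term in $\mu_k$ equals $\|z-z_k\|+\|z'\|$, where $z=(0,y)$ and $z'=(x_k,y')$. Minimizing over $z'$, we obtain
$$
f(z)+a_k\ge-2\varepsilon\|z-z_k\|\qquad\text{for } z=(0,y)\in S_0,\ |y|\le\delta. \tag{6}
$$
At $z=0$ this gives $a_k\ge-2\varepsilon\|z_k\|$. Since $\chi(z_k)=a_k<\theta\|z_k\|$, property (ii) follows.

If $\|z_k\|\le\delta/3$, then $\chi(z)\ge\varphi(z)\ge\theta\delta/2$ whenever $|y|>\delta$. Together with (6) and $x_k\ne0$, this proves (i).

For (iii), let $z'=(x_k,y')\in S$ with $y'\ne y_k$. Suppose first that $|y'|\le\delta$. The definition of $a_k$ gives
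$$
f(z')+\theta\|z'\|>f(z_k)+a_k.
$$
The inequality $\Delta_k(0,y')\ge-2\varepsilon|y'-y_k|$ gives
$$
f(z')+\chi(z')\ge f(z_k)+a_k+2\varepsilon|y'-y_k|>f(z_k)+a_k.
$$
If $|y'|>\delta$, then $(f+\varphi)(z')\ge V_f(x_k)+\theta\delta/2$. For large $k$ this also exceeds $f(z_k)+a_k$, because $\liminf V_f(x_k)\ge0$ and $f(z_k)+a_k\to0$. This proves (iii).

*Step 2: the function $f+\varphi$ satisfies (5).* Fix a large $k$ with
$$
\alpha_k\in W,\qquad |q_k-q|\le\varepsilon,\qquad |x_k|<\eta,\qquad f(z_k)+a_k<\eta.
$$
We have $c=(\alpha_k,0)-(p_k,q_k)+(0,q_k-q)$. For $z\in S$ near $z_k$, regular normality gives $\langle(p_k,q_k),z-z_k\rangle\le\varepsilon\|z-z_k\|$. With (3) and (ii), it follows that
$$
(f+\varphi)(z)-(f+\varphi)(z_k)\ge\langle\alpha_k,x-x_k\rangle+(\theta-3\varepsilon)\|z-z_k\|
$$
for such $z$. Therefore
$$
V_{f+\varphi}(x)\ge V_{f+\varphi}(x_k)+\langle\alpha_k,x-x_k\rangle+\varepsilon|x-x_k|\qquad\text{for $x$ near $x_k$}.
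$$
Indeed, along a sequence $x\to x_k$ violating this, the minimizers would tend to $y_k$ by (P) and (iii), contradicting the preceding inequality. By (i), $V_{f+\varphi}(0)=0$. Thus $f+\varphi$ satisfies (5) with $\alpha=\alpha_k$, $\hat x=x_k$ and a small $r$.

*Step 3: smoothing.* Choose $\tau>0$ with $\chi>0$ on $\{\|z\|\le2\tau\}$. For $0<s<\tau$, let $e_s$ be the convolution of
$$
\min\{\theta\max(\|z\|-s,0),\ \chi(z)\}
$$
with a nonnegative mollifier supported in $\{\|z\|\le s/2\}$. The function $e_s$ is smooth and $\theta$-Lipschitz, and $|e_s-\varphi|\le2\theta s$. It vanishes near $0$ and is nonnegative on $\{\|z\|\le\tau\}$.

By (i), $f+\varphi$ is positive on the compact set $S_0\cap\{\|z\|\ge\tau\}$. Hence, for small $s$, the function $f+e_s$ belongs to $\mathcal F_c$ and still satisfies (5). Since $e_s(0)=0$ and $e_s$ is $4\varepsilon$-Lipschitz, $f+e_s$ is as close to $f$ as we wish when $\varepsilon$ is small. □

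**Theorem 6.** *Let Assumption 1 hold. In* (b) *and* (c), *let $c=(c_x,-q)$ be such that $\mathcal F_c\ne\emptyset$.*

(a) *For every $f\in C^1$,*
$$
\partial V_f(\bar x)\subseteq\bigcup_{y\in\psi_f(\bar x)}M_f\big((\bar x,y),E(\bar x,y)\big).
$$

(b) *For all $f$ in a dense $G_\delta$ subset of $\mathcal F_c$,*
$$
\psi_f(\bar x)=\{\bar y\}\qquad\text{and}\qquad\partial V_f(\bar x)=M_f(\bar z,E(\bar z)).
$$

(c) *If $(p_k)$ is bounded along every $q$-admissible sequence at $\bar z$, then $V_f$ is Lipschitz near $\bar x$ for every $f\in\mathcal F_c$ with $\psi_f(\bar x)=\{\bar y\}$. Otherwise, $V_f$ fails to be Lipschitz near $\bar x$ for all $f$ in a dense $G_\delta$ subset of $\mathcal F_c$.*

*Proof.* (a) Let (1) hold for $V_f$. After passing to a subsequence, there are two cases.

- If $x_k=\bar x$ for all $k$, take $y_k$ equal to a fixed $y^*\in\psi_f(\bar x)$.
- If $x_k\ne\bar x$ for all $k$, take $y_k\in\psi_f(x_k)$. By (P), we may assume $y_k\to y^*\in\psi_f(\bar x)$.

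For $z\in S$ we have
$$
f(z)\ge V_f(x)\ge f(z_k)+\langle\alpha_k,x-x_k\rangle+o(|x-x_k|).
$$
Hence $(p_k,q_k):=(\alpha_k,0)-\nabla f(z_k)\in\widehat N_S(z_k)$. In the second case, apply (4) at $(\bar x,y^*)$. Optimality of $y^*$ and $y_k$ gives $\Delta_k\ge0$, so (2) holds. In both cases the sequence is admissible at $(\bar x,y^*)$, with $q=-\nabla_yf(\bar x,y^*)$. This proves (a).

(b) For each $j$, the set of $f\in\mathcal F_c$ having no minimizer at $\bar x$ with $|y-\bar y|\ge1/j$ is open. It is dense, as one sees by adding small multiples of $|y-\bar y|^2$. Thus $\psi_f(\bar x)=\{\bar y\}$ on a dense $G_\delta$ set, and there (a) gives one inclusion.

For the other, let $f\in O(W,\eta)$. By (5), the function $V_f-\langle\alpha,\cdot\rangle$ attains its minimum over $\{|x-\hat x|\le r\}$ at an interior point $x^*$. Therefore
$$
|x^*-\bar x|<\eta,\qquad V_f(x^*)<V_f(\bar x)+2\eta,\qquad\widehat\partial V_f(x^*)\cap W\ne\emptyset. \tag{7}
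$$
The set $M:=M_f(\bar z,E(\bar z))$ is the same for all $f\in\mathcal F_c$. Let $\{\alpha^i\}$ be an at most countable dense subset of $M$, and put $W_{ij}:=\{\alpha:|\alpha-\alpha^i|<1/j\}$. By Lemma 5, the sets $O(W_{ij},1/j)$, with $j$ large, are open and dense. If $f$ belongs to all of them, then (7) and lower semicontinuity give $\alpha^i\in\partial V_f(\bar x)$ for every $i$. Since $\partial V_f(\bar x)$ is closed, it contains $M$. Baire's theorem completes the proof of (b).

(c) Suppose that $\psi_f(\bar x)=\{\bar y\}$ and $V_f$ is not Lipschitz near $\bar x$. Lemma 1(b) and the proof of (a) then give a $q$-admissible sequence with $|p_k|\to\infty$.

Conversely, if $(p_k)$ is unbounded along a $q$-admissible sequence, pass to a subsequence with $|p_k|\to\infty$. By Lemma 5, the sets $O(\{|\alpha|>j\},1/j)$ are open and dense. On their intersection, $V_f$ is not Lipschitz near $\bar x$, by (7) and Lemma 1(b). □

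**Corollary 7.** *For every $\nu\in E(\bar z)$ there is $f\in C^1$ with*
$$
\psi_f(\bar x)=\{\bar y\},\qquad\nabla f(\bar z)=-\nu,\qquad0\in\partial V_f(\bar x).
$$
*Consequently, $E(\bar z)$ is the smallest set $C$ such that $\partial V_f(\bar x)\subseteq M_f(\bar z,C)$ for all $f\in C^1$ with $\psi_f(\bar x)=\{\bar y\}$.*

*Proof.* Let $\nu=(p,q)$. Then $q\in\widehat N_{\Xi(\bar x)}(\bar y)$. This is clear if $\nu\in\widehat N_S(\bar z)$, and otherwise follows from (2) with $y'=y_k$. By Lemma 1(a), $\mathcal F_{-\nu}\ne\emptyset$, and Theorem 6(b) provides $f$. For this $f$, the relation $0\in M_f(\bar z,C)$ means $\nu\in C$. Finally, $C=E(\bar z)$ has the stated property by Theorem 6(a). □

The estimate in [5] concerns convexificators of the value function and allows Lipschitz objectives. We now find the weakest qualification for each of its three natural versions. Put
$$
T(u):=\{v:(u,v)\in T_S(\bar z)\},\qquad P(u):=\{v:(u,v)\in K(\bar z)^-\}.
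$$

**Theorem 8.** *Let Assumptions 1–3 hold, and write $K=K(\bar z)$. Consider only objectives with $\psi_f(\bar x)=\{\bar y\}$.*

(a) *The set $M_f(\bar z,K)$ contains an upper convexificator of $V_f$ at $\bar x$ for every $f\in C^1$ if and only if*
$$
P(u)=cl\,conv\,\big(T(u)+T(0)\big)\qquad\text{for all }u\in\mathbb R^{n_1}. \tag{8}
$$

(b) *One has $\partial^cV_f(\bar x)\subseteq M_f(\bar z,K)$ for every $f\in C^1$ if and only if $E(\bar z)=K$.*

(c) *One has $\partial^cV_f(\bar x)\times\{0\}\subseteq\partial^cf(\bar z)+K$ for every locally Lipschitz $f$ if and only if $N_S(\bar z)=K$.*

*Proof.* We take $\bar z=0$. By Lemma 2, all the value functions concerned are Lipschitz near $0$.

(a) By Assumption 3, $T(u)$ is nonempty and consists of the limits of sequences $v_k$ with $t_kv_k\in\Xi(t_ku)$ for some $t_k\searrow0$. In particular, $T(0)=T_{\Xi(0)}(0)$. If $\nabla f(0)=(c_x,-q)$, it follows that $q\in T(0)^-$ and
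$$
V_f^-(0;u)\le\langle c_x,u\rangle-\sigma_{T(u)}(q). \tag{9}
$$
Since $P(u)\supseteq T(u)\ne\emptyset$, linear programming duality gives
$$
\sigma_{M_f(0,K)}(u)=\langle c_x,u\rangle-\sigma_{P(u)}(q). \tag{10}
$$

We claim that, for given $u$ and $q\in T(0)^-$, some $f$ gives equality in (9). Let $f_0(y)$ be given by Lemma 1(a) for $D=\Xi(0)$, with $f_0(0)=0$. Put $b:=-\sigma_{T(u)}(q)$, which is finite by (9). For $\theta>0$, let $V^\theta$ be the value function of $f_0(y)+\theta|y|$, and let $y(t)$ be a minimizer at $x=tu$.

By Lemma 2, $y(t)\to0$. Assumption 3 then gives a constant $C$ with $f_0(y(t))\ge-Ct$ and $V^\theta(tu)\le Ct$ for small $t$. Thus $|y(t)|\le2Ct/\theta$. The cluster points of $y(t)/t$ lie in $T(u)$, so $\liminf_{t\searrow0}V^\theta(tu)/t\ge b$.

Put $\theta_j=2^{-j}$, and choose $t_j\searrow0$ with $V^{\theta_j}(tu)\ge(b-\theta_j)t$ for $0<t\le t_j$. Define
$$
f(x,y):=f_0(y)+\sum_{j\ge1}\theta_j\Big(\sqrt{|y|^2+t_{j+1}^2}-t_{j+1}\Big).
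$$
Then $f\in C^1$, $\nabla f(0)=(0,-q)$ and $\psi_f(0)=\{0\}$. For $t\in[t_{j+1},t_j]$ we have $f\ge f_0+\theta_j|y|-\theta_jt$, whence $V_f(tu)\ge(b-2\theta_j)t$. This proves the claim.

The set $M_f(0,K)$ is closed, so it contains an upper convexificator exactly when it is one. By (9), (10) and the claim, this happens for every $f$ exactly when $\sigma_{P(u)}\le\sigma_{T(u)}$ on $T(0)^-$ for all $u$. The support function of $T(u)+T(0)$ equals $\sigma_{T(u)}$ on $T(0)^-$ and $+\infty$ elsewhere. Since $T(u)+T(0)\subseteq P(u)$, the condition is equivalent to (8).

(b) The set $M_f(0,K)$ is convex, and $K\subseteq E(0)$. Apply Lemma 1(b) and Corollary 7.

(c) Sufficiency follows from Lemma 2 and convexity. For necessity, let $\nu=(p,q)\in N_S(0)\setminus K$. Choose $d=(u,v)\in K^-$ with $\langle\nu,d\rangle>0$. The cone $K^-\supseteq T_S(0)$ contains vectors with nonzero first component, so after perturbing and scaling we may assume $|u|=1$. The linear change of variables $(x,y)\mapsto(x,y-\langle u,x\rangle v)$ preserves the assumptions and both statements in (c). We may therefore assume $v=0$, so that $\langle p,u\rangle>0$.

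We first find $\kappa>0$ and points $z_k\in S$ with $z_k\to0$, $x_k\ne0$ and
$$
\liminf_{t\searrow0}\frac{dist(y_k,\Xi(x_k+tu))}{t}\ge\kappa. \tag{11}
$$
Take $z_k'\to0$ and $(p_k,q_k)\in\widehat N_S(z_k')$ tending to $\nu$. For large $k$, the function $\rho_k(t):=dist(y_k',\Xi(x_k'+tu))$ is Lipschitz near $0$ and vanishes at $0$. Regular normality gives
$$
t\langle p_k,u\rangle-|q_k|\rho_k(t)\le o(t).
$$
Thus $\rho_k(t)\ge\kappa t$ for small $t>0$, where $\kappa:=\langle p,u\rangle/(2|q|+2)$. It follows that $\rho_k'\ge\kappa$ on a set of positive measure in every interval $(0,t)$. Choose a small $s_k$ in this set with $x_k:=x_k'+s_ku\ne0$, and let $y_k$ be a point of $\Xi(x_k)$ nearest to $y_k'$. The distance in (11) is at least $\rho_k(s_k+t)-\rho_k(s_k)$, so (11) holds.

Pass to a subsequence with $|x_{k+1}|\le|x_k|/8$ for $k\geq 1$, and put $z_0:=0$. Let $\omega(x):=dist(x,\mathbb R_+u)$. This function is $1$-Lipschitz and nonincreasing along $u$, and $\max\{\omega(x),\omega(-x)\}=|x|$. For $j\ge0$, define
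$$
h_j:=\tfrac12\big(\omega(x_j)-\omega(-x_j)\big),\qquad w_j(x,y):=h_j+\omega(x-x_j)+|y-y_j|,
$$
and put $f:=\inf_{j\ge0}w_j$. Then
$$
|h_j|\le|x_j|/2,\qquad\omega(x_j)-h_j=\omega(-x_j)+h_j\ge|x_j|/2.
$$
The function $f$ is Lipschitz and nonincreasing along $d$. Since $w_j(0,y)\ge|x_j|/2+|y-y_j|$ and $y_j\to0$, we have $\psi_f(0)=\{0\}$.

Fix $k\ge1$. If $j=0$ or $j>k$, then
$$
w_j(x_k,y)\ge\omega(x_k)-\tfrac32|x_j|\ge h_k+|x_k|/4.
$$
If $1\le j<k$, then
$$
w_j(x_k,y)\ge|x_j|/2-|x_k|\ge h_k+|x_k|/4.
$$
Consequently $V_f(x_k)=h_k$ and, for $t>0$,
$$
V_f(x_k+tu)\ge h_k+\min\big\{dist(y_k,\Xi(x_k+tu)),\ |x_k|/4-t\big\}.
$$
By (11), the Clarke derivative of $V_f$ at $0$ in the direction $u$ is at least $\kappa$. Hence $\langle(\alpha,0),d\rangle\ge\kappa$ for some $\alpha\in\partial^cV_f(0)$. But every element of $\partial^cf(0)+K$ has a nonpositive inner product with $d$. The inclusion in (c) therefore fails. □

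Part (c) is related to Thibault's description of $N_S$ by subgradients of $(x,y)\mapsto dist(y,\Xi(x))$ [15]. That function is a value function with $n_2$ additional parameters, whereas the objective constructed above uses none.

Under Assumptions 1–3, we have at $\bar z$
$$
N_S=K\ \Longrightarrow\ E=K\ \Longrightarrow\ (8)\ \Longrightarrow\ (\mathrm{GCQ}).
$$
The second implication holds because $\partial^cV_f(\bar x)$ is an upper convexificator. The third holds because (8) gives $K^-\subseteq cl\,conv\,T_S(\bar z)$. The next two examples show that none can be reversed.

**Example 9.** Let $n_1=n_2=1$, $g(x,y)=y^2-x^2$ and $\bar z=0$. Assumptions 1–3 hold, and $\widehat N_S(0)=K=\{0\}$. However, $P(u)=\mathbb R$ and $T(u)=[-|u|,|u|]$, so (8) fails. For $f(x,y)=y$, the set $M_f(0,K)$ is empty.

**Example 10.** Let $n_1=1$, $y=(s,w)\in\mathbb R^2$ and $\bar z=0$. Define $S_+$ and $S_-$ by
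$$
\pm x^2s^2-w(x^2+s^4)\le0,\qquad-w-s^2\le0,\qquad s^2+w^2-1\le0.
$$
Near the origin, $S_\pm=\{w\ge\pm h(x,s)\}$, where $h(0,0)=0$ and elsewhere
$$
h=\frac{x^2s^2}{x^2+s^4},\qquad\partial_xh=\frac{2xs^6}{(x^2+s^4)^2},\qquad\partial_sh=\frac{2x^2s(x^2-s^4)}{(x^2+s^4)^2}.
$$
We have $0\le h\le\min\{s^2,|x|/2\}$ and $|\partial_sh|\le2|s|$. For $x\ne0$, we also have $|\partial_xh|\le2h/|x|$. Thus $h$ is Lipschitz near $0$, and both systems satisfy Assumptions 1–3.

With $t=s^2/|x|$, we have $|\partial_xh|=2t^3/(1+t^2)^2$, which ranges over $[0,3\sqrt3/8]$. The two systems therefore have the same cones at the origin:
$$
K=\mathbb R_+(0,0,-1),\qquad T_{S_\pm}=K^-,\qquad N_{S_\pm}=\{\lambda(a,0,-1):\lambda\ge0,\ |a|\le3\sqrt3/8\}.
$$
Both satisfy (8), and neither satisfies $N_S=K$.

- For $S_+$, we have $E=K$. Since $\widehat N_{S_+}(0)=K$, it suffices to consider an admissible sequence with $x_k\ne0$ and limit $\lambda(a,0,-1)$, where $\lambda>0$. For large $k$, $y_k=(s_k,h_k)$ with $h_k=h(x_k,s_k)$. Taking $y=(s_k,0)$ and $y'=(0,0)$ in (2) gives $\lambda h_k\le\varepsilon(h_k+2|x_k|)$. Hence $h_k=o(|x_k|)$, and $a=\lim\partial_xh(x_k,s_k)=0$.
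- For $S_-$, we have $E\ne K$. Take $f=w+s^4$, for which $\psi_f(0)=\{0\}$ and $M_f(0,K)=\{0\}$. Using $h\le|x|/2$, with equality at $s^2=|x|$, we get $-|x|/2\le V_f(x)\le-|x|/2+x^2$ near $0$. Thus $\pm1/2\in\partial^cV_f(0)$.

The Gauvin–Dubeau estimate therefore holds on $S_+$ for every $C^1$ objective with $\psi_f(0)=\{0\}$, although every qualification implying $N_S=K$ fails there. Moreover, no condition involving only the three displayed cones can characterize the estimate.

## 4. Necessary optimality conditions

Let all data of (IVP) be $C^1$, let $\bar z\in\Omega$, and let $V_L$, $V_U$ be Lipschitz near $\bar x$. As convexificators we take the gradients of the data and the Clarke subdifferentials of the value functions. Put
$$
F_\lambda:=\lambda F_L+(1-\lambda)F_U,\qquad K_G:=pos\,\{\nabla G_j(\bar z):G_j(\bar z)=0\}.
$$
Let $\Gamma$ consist of the gradients of the active constraints $G_j$ and $g_i$ at $\bar z$, together with the elements of
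$$
\nabla f_L(\bar z)-\partial^cV_L(\bar x)\times\{0\}\qquad\text{and}\qquad\nabla f_U(\bar z)-\partial^cV_U(\bar x)\times\{0\}.
$$
The qualification (ACQ) of [5] is $\Gamma^-\subseteq T_\Omega(\bar z)$.

In this setting, [5, Thm. 17] concerns a local LU-optimal solution where (ACQ) holds, $pos\,\Gamma$ is closed and (GCQ) holds at nearby lower-level solutions. It asserts that, for some $\lambda\in[0,1]$ and $\gamma,\rho\ge0$,
$$
0\in\nabla F_\lambda(\bar z)+K_G+K(\bar z)+\gamma\big(\nabla f_L(\bar z)-\xi_L\big)+\rho\big(\nabla f_U(\bar z)-\xi_U\big). \tag{12}
$$
Here $\xi_L$ is a convex combination of $n_1+1$ elements of
$$
\bigcup_{y\in\psi_L(\bar x)}\big(\nabla f_L(\bar x,y)+K(\bar x,y)\big),
$$
and $\xi_U$ is defined likewise. If $\psi_L(\bar x)=\psi_U(\bar x)=\{\bar y\}$, this assertion is equivalent to
$$
0\in\nabla F_\lambda(\bar z)+K_G+span\,K(\bar z)\qquad\text{for some }\lambda\in[0,1]. \tag{13}
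$$

**Example 11.** Let $n_1=n_2=1$, with no upper-level constraints, and
$$
[F_L,F_U]=[x+2y^2,\ x+3y^2],\qquad[f_L,f_U]=[-2y^2,\ -y^2],\qquad g=y^4-x^2.
$$

- We have $\psi_L(x)=\psi_U(x)=\{\pm\sqrt{|x|}\}$, $V_L(x)=-2|x|$ and $V_U(x)=-|x|$. On $\Omega=\{y^2=|x|\}$, we have $F_U\ge F_L\ge0$. Hence $\bar z=0$ is LU-optimal.
- The set $\Gamma$ is $[-2,2]\times\{0\}$. Thus $pos\,\Gamma$ is closed, and $\Gamma^-=\{0\}\times\mathbb R=T_\Omega(0)$.
- The gradient of $g$ vanishes only at the origin, where $T_S(0)=\mathbb R^2$. Therefore (GCQ), and even the Abadie equality $T_S=K^-$, holds at every point of $S$.
- The data are polynomials, and the solution maps are nonempty-valued and locally bounded. So the continuity and inner semicompactness assumptions of [5] hold.

Yet (13) reads $(0,0)=(1,0)$. This disproves [5, Thm. 17]. Keeping only the lower endpoints disproves its scalar version [5, Cor. 19]. The step that fails is the value function estimate: $\partial^cV_L(0)=[-2,2]$, while $M_{f_L}(0,K(0))=\{0\}$.

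The exchange cone repairs the statement.

**Theorem 12.** *Let Assumption 1 hold, let all data be $C^1$, and let $V_L$, $V_U$ be Lipschitz near $\bar x$. Let $\bar z$ be a local LU-optimal solution where (ACQ) holds and $pos\,\Gamma$ is closed. Suppose that*
$$
E(\bar x,y)=K(\bar x,y)\qquad\text{for all }y\in\psi_L(\bar x)\cup\psi_U(\bar x).
$$
*Then (12) can be satisfied for every $\lambda\in[0,1]$, with $\xi_L,\xi_U\in\mathbb R^{n_1}\times\{0\}$.*

*Proof.* The point $\bar z$ locally minimizes $F_\lambda$ on $\Omega$. As in [5, Thm. 14], we get
$$
-\nabla F_\lambda(\bar z)\in T_\Omega(\bar z)^-\subseteq(\Gamma^-)^-=pos\,\Gamma. \tag{14}
$$
This gives (12) with $\xi_L\in\partial^cV_L(\bar x)\times\{0\}$ and $\xi_U\in\partial^cV_U(\bar x)\times\{0\}$. Lemma 1(b), Theorem 6(a) and Carathéodory's theorem give the required form of $\xi_L$ and $\xi_U$. □

For unique minimizers, we can identify exactly the constraint systems for which the conclusion of [5, Thm. 17] is valid.

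**Theorem 13.** *Let the lower-level constraints satisfy Assumptions 1–3 at $\bar z$. The following are equivalent.*

(a) $E(\bar z)\subseteq span\,K(\bar z)$.

(b) *Condition (13) holds for every problem (IVP) with these lower-level constraints and $C^1$ data such that $\psi_L(\bar x)=\psi_U(\bar x)=\{\bar y\}$, $\bar z$ is a local LU-optimal solution, (ACQ) holds and $pos\,\Gamma$ is closed.*

*Proof.* In (b), the value functions are Lipschitz near $\bar x$ by Lemma 2.

Suppose that (a) holds. By Theorem 6(a) and Lemma 1(b), both value function parts of $\Gamma$ lie in $span\,K(\bar z)$. Then (14) gives (13).

Suppose that (a) fails. Choose $\nu\in E(\bar z)$ and a unit vector $d\perp K(\bar z)$ with $\langle\nu,d\rangle<0$. Let $f$ be given by Corollary 7, and put $[f_L,f_U]:=[f,f+1]$. Then $-\nu\in\Gamma$. Let $(e_j)$ be a basis of $d^\perp$, and take the upper-level constraints
$$
\pm\langle e_j,z-\bar z\rangle\le0,\qquad-\langle d,z-\bar z\rangle\le0,\qquad|z-\bar z|^2\le0.
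$$
The cone $pos\,\Gamma$ contains $d^\perp$, $-d$ and $-\nu$, so it is the whole space. Hence it is closed and (ACQ) holds.

Since $\Omega=\{\bar z\}$, the point $\bar z$ is LU-optimal for $F_L(z):=-\langle d,z\rangle$ and $F_U:=F_L+1$. Every element of the right-hand side of (13) has inner product at most $-1$ with $d$. Thus (13) fails. □

## 5. Conclusion

Guignard's qualification does not suffice for the value function estimate used in [5], even when it holds at every feasible point. For locally bounded problems with $C^1$ objectives, the exchange cone gives a valid estimate, and that estimate is generically exact. For $C^1$ constraints with the Aubin property and unique minimizers, Theorems 8 and 13 show exactly how far the lower-level qualification can be weakened.

Our extremal objectives are only $C^1$, or Lipschitz in Theorem 8(c). The smallest cone for $C^2$ objectives remains to be found, as does a version of Theorem 13 for several lower-level minimizers.
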